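\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\ST}{\widehat{S}_{(K)}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title[The cost of unknown spectral leakage]{The cost of unknown spectral leakage in Thomson's multitaper method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral leakage makes the accuracy of a spectral estimate at one frequency depend on the power at all the others. Error bounds for Thomson's multitaper estimator therefore deteriorate with the dynamic range of the spectrum. We determine how much data is needed to remove this dependence. Consider a stationary Gaussian process whose spectrum is bounded in a band and \emph{arbitrary} outside it, and take the shortest taper that isolates the center of the band. In the presence of a noise floor, a shorter record carries essentially no information about the spectrum near that frequency, even if the rest of the spectrum is known. We prove that, \emph{once the record is longer than this taper by a factor exceeding $3/2$, a least squares filter computed from the record alone removes the leakage}. Thomson's estimator then has its classical bias-variance trade-off, with constants independent of the spectrum outside the band. No estimator can improve the factor $3/2$.
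\end{abstract}

\maketitle

\section{Introduction}

Let $I=[-1/2,1/2]$, with its endpoints identified, and let $x$ be a real, centered, stationary Gaussian process with spectral measure $\mu$ on $I$. We observe one record $x(-N),\ldots,x(N)$ and want to estimate the density of $\mu$ at a frequency $\xi_0$. Write $e_t(\xi)=e^{2\pi it\xi}$ and $\T_d=\mathrm{span}\{e_t:\abs{t}\le d\}$. We identify a \emph{taper} $(q_t)$ with the polynomial $q=\sum q_te_t$, and set $x[q]=\sum q_tx(t)$. Then
\begin{equation}\label{eq_iso}
\E\abs{x[q]}^2=\int_I\abs{q}^2\,d\mu=:\norm{q}_\mu^2 .
\end{equation}
Since $q$ cannot vanish on an interval, power from distant frequencies enters every tapered periodogram $\abs{x[q]}^2$. This is \emph{spectral leakage}.

Given $n$ samples and a bandwidth $W'$, Thomson's estimator $\ST(\xi_0)$ averages $K=\lfloor 2nW'\rfloor$ such periodograms, using as tapers the first $K$ Slepian sequences modulated to $\xi_0$ \cite{Thomson}. Its expectation is the convolution of $\mu$ with a spectral window $\rho_K/K$. Abreu and Romero \cite{AR15,AR17} proved that
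\begin{equation}\label{eq_AR}
\Big\lVert\frac1K\rho_K-\frac1{2W'}\mathbf{1}_{[-W',W']}\Big\rVert_{L^1(I)}\lesssim\frac{\log n}{K},
\end{equation}
and deduced that the mean squared error for a smooth spectrum is at most a multiple of $W'^4+K^{-2}\log^2n+K^{-1}$. That multiple involves the \emph{global} maximum of the spectrum. Karnik, Romberg and Davenport \cite{KRD} showed that its effect is much reduced by discarding a few tapers, and Dahlhaus \cite{Dahlhaus} studied tapered estimators over classes of spectra that grow with the sample size. Romero and Speckbacher \cite{RS} proved that Thomson's estimator is minimax optimal over a ball of $C^2$, and called for benchmarks better suited to situations such as a high dynamic range.

No fixed family of tapers is immune to leakage, because a single strong sinusoid can make its bias arbitrarily large. For this reason practitioners let the data choose the filter, through prewhitening, Thomson's adaptive weights \cite{Thomson}, or Capon's method \cite{Capon}. But \eqref{eq_iso} fails for a filter learned from the record to which it is applied. Such a filter can use the power outside a band to cancel the signal inside it. We ask for which spectra leakage can be removed at all, and what it costs not to know the spectrum in advance.

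Let $0<W\le\xi_0\le 1/2-W$. Our only assumption on $\mu$ is that it has a density bounded by $1$ on the band $(\xi_0-W,\xi_0+W)$. Equivalently, in distribution,
\begin{equation}\label{eq_model}
x=s+u,
\end{equation}
where $s$ and $u$ are independent real stationary Gaussian processes, $s$ has a spectral density $S\le1$, and the \emph{interference} $u$ has an arbitrary finite even spectral measure $\nu$ that gives no mass to the band. Define
\begin{equation}\label{eq_Nstar}
N_*=N_*(\nu)=\min\big\{d:\ \exists\, q\in\T_d,\ \ q(\xi_0)=1,\ \ \norm{q}_\nu^2+\norm{q}_2^2\le1\big\}.
\end{equation}
Thus $2N_*+1$ is the length of the shortest taper with unit gain at $\xi_0$ that brings the interference, together with unit white noise, down to unit power. Constructing this taper requires knowledge of $\nu$.

Our procedure does not use such knowledge. Fix $\varepsilon\in(0,1/10)$ and $A\ge2$. Throughout, $N\ge2$,
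\begin{equation}\label{eq_standing}
NW\ge C_0\log N\qquad\text{and}\qquad w=\kappa W,
\end{equation}
where $\kappa=\kappa(\varepsilon)>0$ and $C_0=C_0(\varepsilon,A)$ are chosen in Section \ref{sec_proof}. The output of a filter $p$ is $(p\star x)(t)=x[e_tp]$. We call $p$ \emph{admissible} if it is real-valued and even, and
\[
\norm{p}_\infty\le2,\qquad \abs{p-1}\le N^{-A-1}\ \text{ on }[\xi_0-w,\xi_0+w].
\]
The \emph{first step} is to choose a degree $d$ and solve the convex problem
\begin{equation}\label{eq_LS}
\widehat p=\operatorname{argmin}\Big\{\sum_{\abs{t}\le N-d}(p\star x)(t)^2:\ p\in\T_d\text{ admissible}\Big\},
\end{equation}
taking the minimizer of least $L^2$ norm. It is unchanged if the data are rescaled. The \emph{second step} is to apply a fixed band-pass filter $h$ of degree at most $\varepsilon N/20$, defined in \eqref{eq_h}. It satisfies $0\le h\le2$, and $\abs{h-1}\le N^{-A}$ within distance $w/4$ of $\xi_0$. Our main result says that the outcome is what $h$ would have produced in the absence of interference. Implied constants depend only on $\varepsilon$ and $A$.

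\begin{theorem}[Removal of unknown leakage]\label{th_main}
Suppose that $d\ge N_*+\varepsilon N$ and $M:=\lfloor N-\frac32d-\varepsilon N\rfloor\ge1$. Then
\begin{equation}\label{eq_main}
\E\max_{\abs{t}\le M}\big|(h\widehat p\star x)(t)-(h\star s)(t)\big|^4\lesssim N^{-4A}.
\end{equation}
\end{theorem}

The measure $\nu$ may have any number of lines, arbitrarily close to each other, together with continuous parts of any size and regularity. In Section \ref{sec_conclusion} we apply Thomson's estimator to the filtered record and recover the bound of Abreu and Romero, uniformly over all $\nu$ with $N_*\le(\frac23-3\varepsilon)N$.

The next result shows that $N_*$ is the right benchmark for each individual $\nu$.

\begin{theorem}[Known leakage]\label{th_oracle}
\textup{(i)} If $N_*\le(1-\varepsilon)N$, there is an admissible filter $p_0$ of degree at most $N_*+\varepsilon N/5$, depending on $\nu$, such that \eqref{eq_main} holds with $p_0$ in place of $\widehat p$ and $M=\lfloor N-N_*-\varepsilon N\rfloor$.

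\textup{(ii)} Let $N_*\ge(1+\varepsilon)N$. Let $S_1,S_2$ be spectral densities with values in $[N^{-A},1]$ that agree outside $\pm[\xi_0-w,\xi_0+w]$. Then the laws of the record under $(S_1,\nu)$ and $(S_2,\nu)$ are at total variation distance $\lesssim N^{-A}$.
\end{theorem}

An observer who knows $\nu$ therefore needs $N\approx N_*$, while $N\approx\frac32N_*$ suffices for one who does not. The second constant is optimal.

\begin{theorem}[Sharpness]\label{th_sharp}
Fix $\xi_0$ and $W$ with $0<W<\xi_0<1/2-W$. For all large $N$, every estimator $\widehat S$ based on the record satisfies
\[
\sup\ \E\big|\widehat S-S(\xi_0)\big|^2\ge\frac1{16},
\]
where the supremum is over the two densities $S\equiv\frac12$, $S\equiv1$ and all $\nu$ with $N_*(\nu)\le\frac23N+2$.
\end{theorem}

Minimizing output power under a gain constraint is Capon's idea \cite{Capon}, and controlling the white noise gain is standard in robust beamforming \cite{CZO}. The closest rigorous work on a single record is the theory of adaptive filtering of Juditsky and Nemirovski \cite{JN}, in which a filter fitted by convex programming is compared with an oracle filter. Ostrovskii \cite{Ostrovskii} used this approach to denoise solutions of unknown linear recurrences at nearly the minimax rate. Those results bound a denoising error in terms of the noise level and the norms of the oracle filter, and do not locate a threshold for leakage. The ratio $3/2$ is familiar from the identification of finitely many sinusoids \cite{PK,WZ}, and Theorem \ref{th_sharp} is a version of that parameter count. What is new in Theorem \ref{th_main} is that the same ratio suffices, stably, for \emph{every} spectral measure.

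The filter in \eqref{eq_LS} has $d+1$ coefficients and is tested on $2(N-d)+1$ outputs, so the problem becomes overdetermined at $N=\frac32d$. This count alone proves nothing, since the band carries only about $NW$ degrees of freedom and all the overfitting could take place there. We show that the count also holds \emph{locally}, on frequency intervals of length comparable to $(\log N)/N$, where the number of parameters is the number of nearby complex zeros of the filter. A maximum principle turns the local counts into a second filter, of degree about $d/2$, that removes whatever $\widehat p$ has overfitted.

\section{Proof of the main results}\label{sec_proof}

By \eqref{eq_standing} we may assume that $N$ is large. We set $D=\lfloor\varepsilon N/20\rfloor$. An event is \emph{negligible} if its probability is $O(N^{-B})$ for every $B$, uniformly in $S$, $\nu$, $d$ and the band.

\subsection{Trigonometric polynomials}
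Every $q\in\T_m$ satisfies $\norm{q}_\infty^2\le(2m+1)\norm{q}_2^2$ and $\abs{q(\xi+iy)}\le e^{2\pi m\abs y}\norm{q}_\infty$. We call $Q\in\T_m$ \emph{real-rooted} if $Q(\zeta)=c\prod_{j=1}^{2m}\sin\pi(\zeta-\tau_j)$ with $c\ne0$ and all $\tau_j$ real. Since
\begin{equation}\label{eq_sin}
\abs{\sin\pi(\xi+iy)}^2=\sin^2\pi\xi+\sinh^2\pi y,
\end{equation}
the modulus $\abs{Q(\xi+iy)}$ is then nondecreasing in $\abs y$.

Let $\omega$ be a finite positive measure on $I$ with infinite support. We use Szeg\H{o} quadrature \cite{JNT}: for every $\tau_0\in I$ there are distinct nodes $\tau_0,\ldots,\tau_{2m}\in I$ and weights $\lambda_j>0$ such that
\begin{equation}\label{eq_quad}
\norm{q}_\omega^2=\sum_{j=0}^{2m}\lambda_j\abs{q(\tau_j)}^2,\qquad q\in\T_m.
\end{equation}
The reciprocal of the Christoffel function,
\[
\KK_{m,\omega}(\xi)=\max\{\abs{q(\xi)}^2:\ q\in\T_m,\ \norm{q}_\omega=1\},
\]
is the sum of the squared moduli of any $\omega$-orthonormal basis of $\T_m$. By \eqref{eq_quad}, a maximizer at $\xi=\tau_0$ vanishes at the other $2m$ nodes, so it is real-rooted.

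Since $\nu$ is even, the image of $\T_N$ in $L^2(\nu)$ has an orthonormal basis $(\varphi_i)$ of polynomials with real coefficients. The variables $g_i=u[\varphi_i]$ are independent real standard Gaussians, at most $2N+1$ in number, and
\begin{equation}\label{eq_g}
u[q]=\langle q,g\rangle_\nu\quad(q\in\T_N),\qquad g=\sum_ig_i\varphi_i.
\end{equation}
The event $\norm{g}_\nu>N$ is negligible. The same argument applies to $s$. Hence, outside a negligible event,
\begin{equation}\label{eq_unif}
\abs{u[q]}\le N\norm{q}_\nu\quad\text{and}\quad\abs{s[q]}\le N\norm{q}_2\qquad\text{for all }q\in\T_N.
\end{equation}

\subsection{Three lemmas}
The following lemmas are proved in the Appendix. The first provides standard low-pass filters.

\begin{lemma}\label{lem_h}
For $0<a\le1/4$ there is an even $h_a\in\T_D$ with $0\le h_a\le1$, $\int_Ih_a=a$, and
\begin{align*}
1-h_a(\xi)&\le30De^{-Da/4},&&\abs\xi\le a/4,\\
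\abs{h_a(\xi+iy)}&\le30De^{-Da/4}e^{2\pi D\abs y},&&3a/4\le\abs\xi\le1/2,\ y\in\mathbb R.
\end{align*}
\end{lemma}

The second says that a very small perturbation of $h_a$ inherits the sidelobes of any given real-rooted taper that is not too small near the origin.

\begin{lemma}\label{lem_flat}
There is $\kappa_0=\kappa_0(\varepsilon)\in(0,1/8)$, and for each $B\ge1$ a constant $C=C(\varepsilon,B)$, with the following property. Let $W_1\le1/4$ and $C(\log N)/N\le a\le\kappa_0W_1$. Let $m\le N$ and let $Q\in\T_m$ be real-rooted, with
\[
\norm{Q}_\infty\le N^B,\qquad\abs{Q(iy_0)}\ge N^{-B}\quad\text{for some }0\le y_0\le B(\log N)/N.
\]
Then there is a real-valued $f\in\T_{m+4D}$ such that
\[
\norm{f-h_a}_\infty\le N^{-B},\qquad\abs f\le N^{-B}\abs Q\ \text{ on }I\setminus(-W_1,W_1).
\]
\end{lemma}

The third is the key estimate. A filter whose output is moderate on the observed record need not suppress $\nu$. It does so, however, after multiplication by a polynomial of about half its degree.

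\begin{lemma}\label{lem_overfit}
Let $m=\lceil(d+\varepsilon N)/2\rceil$ and assume $m+d\le N$. There is $C_1=C_1(\varepsilon)$ such that the following holds outside a negligible event. For every real-valued even $p\in\T_d$ with $\norm p_\infty\le2$, $\abs{p(\xi_0)}\ge1/2$ and
\begin{equation}\label{eq_fit}
\sum_{\abs t\le m}(p\star u)(t)^2\le N^4,
\end{equation}
there are a real-rooted $Q\in\T_m$ and $0<y\le C_1(\log N)/N$ with
\[
\norm Q_\infty\le1,\qquad\norm{Qp}_\nu\le1,\qquad\abs{Q(\xi_0+iy)}\ge N^{-C_1}.
\]
\end{lemma}

\subsection{The oracle filter}\label{sec_oracle}
Set $\kappa=\kappa_0/8$ and $B=\max\{2A+2,C_1\}$. Choose $C_0$ so large that $30De^{-Dw/4}\le N^{-B}$ and that Lemma \ref{lem_flat} applies, with this $B$, to $a\in\{w,4w\}$ and $W_1=W/2$. Define
\begin{equation}\label{eq_h}
h(\xi)=h_w(\xi-\xi_0)+h_w(\xi+\xi_0).
\end{equation}
The points $\pm\xi_0$ are at distance at least $2W$, so $h$ has the properties announced in the Introduction. Moreover $h\le2N^{-B}$ outside $\pm[\xi_0-w,\xi_0+w]$, and therefore
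\begin{equation}\label{eq_hp}
\norm{h(p-1)}_\infty\lesssim N^{-A-1}\qquad\text{for every admissible }p.
\end{equation}

Suppose $N_*\le N$. Let $Q\in\T_{N_*}$ minimize $\norm Q_\nu^2+\norm Q_2^2$ subject to $Q(\xi_0)=1$. It is real-rooted, $\norm Q_\nu\le1$ and $\norm Q_\infty^2\le2N+1$. Apply Lemma \ref{lem_flat} to $Q(\cdot+\xi_0)$ with $a=4w$ and $y_0=0$, and put
\[
p_0(\xi)=f(\xi-\xi_0)+f(-\xi-\xi_0)\in\T_{N_*+4D}.
\]
This filter is real-valued, even, and within $2N^{-B}$ of $h_{4w}(\cdot-\xi_0)+h_{4w}(\cdot+\xi_0)$. By Lemma \ref{lem_h} it is admissible. Since $\nu$ is even and gives no mass to the band,
\begin{equation}\label{eq_p0}
\norm{p_0}_\nu\le2N^{-B}.
\end{equation}

\subsection{Proof of Theorem \ref{th_main}}
Let $m$ be as in Lemma \ref{lem_overfit}. The definition of $M$ gives
\begin{equation}\label{eq_room}
M+m+4D\le N-d.
\end{equation}
For a sequence $z$ and $p\in\T_d$, let $\norm{p\star z}$ be the Euclidean norm of $p\star z$ on $\abs t\le N-d$. Thus
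\begin{equation}\label{eq_dual}
\norm{p\star z}=\max\{\abs{z[qp]}:\ q\in\T_{N-d},\ \norm q_2=1\}.
\end{equation}
We first work on the event where \eqref{eq_unif} and the conclusion of Lemma \ref{lem_overfit} hold. There $\norm{p\star s}\le2N$ for every admissible $p\in\T_d$, and $\norm{p_0\star u}\le N$ by \eqref{eq_p0}. Since $p_0$ competes in \eqref{eq_LS},
\[
\norm{\widehat p\star u}\le\norm{\widehat p\star x}+2N\le\norm{p_0\star x}+2N\le5N.
\]
Hence Lemma \ref{lem_overfit} applies to $\widehat p$ and yields a polynomial $Q$. Apply Lemma \ref{lem_flat} to $Q(\cdot+\xi_0)$ with $a=w$, and put $\widetilde h(\xi)=f(\xi-\xi_0)+f(-\xi-\xi_0)$. Then $\widetilde h\in\T_{m+4D}$ and, because $\widehat p^{\,2}\nu$ is even,
\[
\norm{\widetilde h-h}_\infty\le2N^{-B},\qquad\norm{\widetilde h\widehat p}_\nu\le2N^{-B}.
\]
For $\abs t\le M$ we decompose the error as
\[
x[e_th\widehat p]-s[e_th]=u[e_t\widetilde h\widehat p]+u[e_t(h-\widetilde h)\widehat p]+s[e_th(\widehat p-1)].
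\]
By \eqref{eq_room}, $e_th$ and $e_t\widetilde h$ belong to $\T_{N-d}$. The first term is at most $2N^{1-B}$ in modulus by \eqref{eq_unif}. The second is at most $10N^{1-B}$ by \eqref{eq_dual}. The third is $O(N^{-A})$ by \eqref{eq_unif} and \eqref{eq_hp}.

On the remaining negligible event we use
\[
\abs{x[e_th\widehat p]}\le2\norm{\widehat p\star x}\le2\norm{p_0\star x}.
\]
The variables $(p_0\star x)(t)$ and $(h\star s)(t)$ are Gaussian with bounded variance. So the maximal error has eighth moment $O(N^4)$, and the Cauchy--Schwarz inequality gives \eqref{eq_main}.\qed

\subsection{Proof of Theorem \ref{th_oracle}}
For (i), take $p_0$ from Section \ref{sec_oracle}. The error at time $t$ is $u[e_thp_0]+s[e_th(p_0-1)]$. By \eqref{eq_hp} and \eqref{eq_p0} it is Gaussian with standard deviation $O(N^{-A-1})$, and we sum the fourth moments over $t$. The filter $hp_0$ has degree at most $N_*+5D$, so only the observed samples are used.

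For (ii), let $\omega=\nu+d\xi$. We claim that
\begin{equation}\label{eq_invisible}
\KK_{N,\omega}(\xi_1)\le N^{-2B},\qquad\abs{\xi_1-\xi_0}\le w.
\end{equation}
Otherwise there is a real-rooted $Q\in\T_N$ with $\norm Q_\omega=1$ and $\abs{Q(\xi_1)}\ge N^{-B}$. Apply Lemma \ref{lem_flat} to $Q(\cdot+\xi_1)$ with $a=4w$ and $W_1=W/2$. The polynomial $q=f(\cdot-\xi_1)\in\T_{N+4D}$ satisfies
\[
q(\xi_0)\ge1-2N^{-B},\qquad\norm q_\nu\le N^{-B},\qquad\norm q_2\le\sqrt{4w}+N^{-B}\le\tfrac14.
\]
Testing \eqref{eq_Nstar} with $q/q(\xi_0)$ gives $N_*\le N+4D$, a contradiction. By symmetry, \eqref{eq_invisible} also holds near $-\xi_0$.

Let $S_0=\min\{S_1,S_2\}$ and $\mu_0=S_0\,d\xi+\nu\ge N^{-A}\omega$. Let $\Sigma$ be the covariance matrix of the record under $\mu_0$. The record under $(S_i,\nu)$ is obtained by adding an independent vector $z$ with spectral density $S_i-S_0$. Translation by $z$ moves the law $\mathcal N(0,\Sigma)$ by at most $(z^T\Sigma^{-1}z)^{1/2}$ in total variation, and
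\[
\E\,z^T\Sigma^{-1}z=\int_I\KK_{N,\mu_0}\,(S_i-S_0)\,d\xi\le N^{A-2B}\le N^{-2A}.
\]
Both laws are thus within $N^{-A}$ of $\mathcal N(0,\Sigma)$.\qed

\subsection{Proof of Theorem \ref{th_sharp}}
Let $J=\lceil2N/3\rceil+1$ and consider
\[
z(t)=\sum_{j=1}^J\big(a_j\cos2\pi\xi_jt+b_j\sin2\pi\xi_jt\big),\qquad
q(\xi)=\prod_{j=1}^J\frac{\cos2\pi\xi-\cos2\pi\xi_j}{\cos2\pi\xi_0-\cos2\pi\xi_j}.
\]
Put $r=\sin^2\pi\xi$, $r_0=\sin^2\pi\xi_0$ and $J_1=\lfloor Jr_0\rfloor$. If $J_1$ of the frequencies $\xi_1,\ldots,\xi_J$ equal $0$ and the others equal $1/2$, then
\[
q=(r/r_0)^{J_1}\big((1-r)/(1-r_0)\big)^{J-J_1}.
\]
As $J\to\infty$ this function stays bounded and tends to zero except at $\pm\xi_0$. So for large $N$ there is, by continuity, a nonempty open set $\Omega\subset(0,1/2)^J$ of frequencies outside the band for which $\norm q_2<1$. For these, every $\nu$ supported on $\{\pm\xi_1,\ldots,\pm\xi_J\}$ has $N_*\le J\le\frac23N+2$.

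Next, the analytic map $(\xi_j,a_j,b_j)_j\mapsto(z(t))_{\abs t\le N}$ from $\mathbb R^{3J}$ to $\mathbb R^{2N+1}$ is a submersion at some point. To see this, take distinct $\xi_j\in(0,1/2)$, with $(a_j,b_j)=(1,0)$ for $j\le J/2$ and $(a_j,b_j)=(0,1)$ otherwise. Let $(c_t)$ annihilate the range of the differential, and write
\[
\sum c_t\cos2\pi\xi t=P_1(\cos2\pi\xi),\qquad\sum c_t\sin2\pi\xi t=\sin(2\pi\xi)P_2(\cos2\pi\xi),
\]
with $\deg P_1,\deg P_2\le N$. Both polynomials vanish at all $J$ points $\cos2\pi\xi_j$, and each has a double zero at $\lfloor J/2\rfloor$ or more of them. Since $J+\lfloor J/2\rfloor>N$, we get $c=0$. By analyticity the map is a submersion almost everywhere.

Now draw the frequencies uniformly from $\Omega$, and let $a_j,b_j$ be independent standard Gaussians. Then $z$ has a density on $\mathbb R^{2N+1}$. Given the frequencies, $u=\theta z$ is a stationary Gaussian interference with $N_*\le J$, for every $\theta>0$. Translation is continuous in $L^1$, so the total variation distance between the laws of $z+s/\theta$ and $z$ tends to zero as $\theta\to\infty$, for both choices of $S$. The two mixture laws of the record therefore merge in total variation. The theorem follows from $\frac12(\widehat S-\frac12)^2+\frac12(\widehat S-1)^2\ge\frac1{16}$.\qed

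\section{Conclusion}\label{sec_conclusion}

Theorem \ref{th_main} transfers the analysis of Thomson's estimator from bounded spectra to the model \eqref{eq_model}. Keep its hypotheses, and assume that $S$ is $C^2$ on the band with $\abs{S''}\le L$ there. Let $n=2M+1$, $W'\le w/4$ and $K=\lfloor2nW'\rfloor\ge1$. If $\ST$ is computed from the $n$ samples $(h\widehat p\star x)(t)$, $\abs t\le M$, then
\begin{equation}\label{eq_MSE}
\E\big|\ST(\xi_0)-S(\xi_0)\big|^2\lesssim L^2W'^4+\frac{\log^2N}{K^2}+\frac1K.
\end{equation}
Indeed, the estimator has the form $z\mapsto K^{-1}\norm{Pz}^2$, with $P$ an orthogonal projection of rank $K$. By \eqref{eq_main} and the Cauchy--Schwarz inequality, replacing the samples by those of $h\star s$ changes it by $O(N^{1-A})$ in $L^2$. The process $h\star s$ is Gaussian with spectral density $h^2S\le4$, so for these samples the variance is $O(1/K)$. Since $h^2S=S+O(N^{-A})$ within distance $W'$ of $\xi_0$, the bias is $O(LW'^2+K^{-1}\log N)$ by \eqref{eq_AR}.

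For fixed $W$ and $L$, take $d=\lceil(\frac23-2\varepsilon)N\rceil$ and $W'=N^{-1/5}$. Then \emph{a single estimator has mean squared error $O(N^{-4/5})$, uniformly over all interferences with $N_*\le(\frac23-3\varepsilon)N$}. By Theorem \ref{th_sharp}, no estimator is even uniformly consistent over those with $N_*\le\frac23N+2$. When $N_*\le\varepsilon N$, the choice $d=\lceil2\varepsilon N\rceil$ keeps all but a fraction $O(\varepsilon)$ of the record.

As an example, suppose that $\nu$ consists of $J$ lines of arbitrary power and a remainder of total mass $R$. Then
\[
N_*\lesssim\frac{J+\log(2+R)}{W}.
\]
For a line at $\xi_0+\Delta$, choose an integer $1\le k\le1/W$ with $c=\cos2\pi k\Delta\le0$. The factor $(\cos2\pi k(\xi-\xi_0)-c)/(1-c)$ is bounded by $1$, equals $1$ at $\xi_0$, and vanishes at the line. The remainder is suppressed by the kernel $\phi(\cdot-\xi_0)$ of Section \ref{sec_lowpass}, with $a=W$ and $j$ a multiple of $\log(2+R)$. So \eqref{eq_MSE} tolerates a number of unknown lines proportional to $NW$, together with a dynamic range exponential in $NW$.

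Two limitations should be noted. Our value of $\kappa$ is exponentially small in $1/\varepsilon$, so the results locate the threshold without giving practical constants. Also, Theorems \ref{th_main} and \ref{th_oracle} hold for each $\nu$, whereas Theorem \ref{th_sharp} is necessarily a worst-case statement, since any one $\nu$ is handled by its own filter $p_0$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem_h}}\label{sec_lowpass}
Let $l=\lceil6/a\rceil$, $j=\lfloor D/l\rfloor\ge Da/7-1$, and
\[
\phi(\xi)=\Big(\frac{\sin\pi l\xi}{l\sin\pi\xi}\Big)^{2j}\in\T_D.
\]
Since $\phi\ge0$ and $\phi(0)=1$, we have $\int_I\phi\ge1/(2D+1)$. If $\operatorname{dist}(\xi,\mathbb Z)\ge a/4$, then $l\abs{\sin\pi(\xi+iy)}\ge3$, and hence $\abs{\phi(\xi+iy)}\le e^{-2j}e^{2\pi D\abs y}$. The function $h_a=\mathbf 1_{[-a/2,a/2]}*\phi/\int_I\phi$ has the stated properties.\qed

\subsection{Proof of Lemma \ref{lem_flat}}
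We may assume that $Q$ is real-valued. Let $\Psi(\zeta)=Q(\zeta)\cos8\pi D\zeta$. It is real-rooted of degree $m+4D\le2N$, and
\begin{equation}\label{eq_Psi}
\abs{\Psi(\xi+iy)}\ge\abs{\Psi(\xi)}\cosh8\pi Dy.
\end{equation}

\textbf{Step 1}. There are $b_+,b_-\in[4a,W_1/2]$ with $\abs{\Psi(\pm b_\pm)}\ge e^{-Db_\pm/8}$. Suppose that one of them does not exist, and let $y=4a$. For $C$ large, $y\ge y_0$ and $Ny\ge2B\log N$. In particular $\abs{\Psi(iy)}\ge N^{-B}$. The function $e^{2\pi i(m+4D)\zeta}\Psi(\zeta)$ is bounded and analytic in the upper half-plane. The Poisson inequality for its logarithm gives
\begin{align*}
-B\log N-4\pi Ny&\le\frac1\pi\int_{\mathbb R}\frac{y\log\abs{\Psi(\xi)}}{\xi^2+y^2}\,d\xi\\
&\le B\log N-\frac{Dy}{8\pi}\int_y^{W_1/2}\frac{\xi\,d\xi}{\xi^2+y^2}.
\end{align*}
The last integral is at least $\frac12\log(1/(8\kappa_0))$. Hence $D\log(1/(8\kappa_0))\le16\pi(4\pi+1)N$, which is false if $\kappa_0$ is small in terms of $\varepsilon$.

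\textbf{Step 2}. Let $G=h_ah_{b_+}h_{b_-}\in\T_{3D}$. By Lemma \ref{lem_h}, applied separately for $\abs\xi\le a$ and $\abs\xi>a$,
\[
\norm{G-h_a}_\infty\lesssim Ne^{-Da/4}.
\]
On the lines $\zeta=\pm b_\pm+iy$, Lemma \ref{lem_h}, Step 1 and \eqref{eq_Psi} give
\begin{equation}\label{eq_lines}
\abs{G(\zeta)/\Psi(\zeta)}\le60De^{-Db_\pm/8}e^{-2\pi D\abs y}\le60De^{-Da/2}e^{-2\pi D\abs y}.
\end{equation}

\textbf{Step 3}. We use Hermite's contour formula for interpolation. Let $r(\xi)$ be the sum of the residues of
\[
\zeta\mapsto\frac{G(\zeta)}{\Psi(\zeta)}\,\pi\cot\pi(\xi-\zeta)
\]
at the zeros $\tau$ of $\Psi$ in the strip $-b_-<\re\zeta<b_+$. It is a real linear combination of derivatives of the functions $\cot\pi(\xi-\tau)$, of order less than the multiplicity of $\tau$. Therefore $f=\Psi r$ is a real-valued element of $\T_{m+4D}$. Let $\Gamma$ be the positively oriented boundary of the strip. For $\xi\in I\setminus\{\pm b_\pm\}$, the residue theorem gives
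\[
f(\xi)=G(\xi)\mathbf 1_{(-b_-,b_+)}(\xi)+\frac{\Psi(\xi)}{2i}\int_\Gamma\frac{G(\zeta)}{\Psi(\zeta)}\cot\pi(\xi-\zeta)\,d\zeta.
\]
If $\xi$ is at distance at least $N^{-2}$ from $\pm b_\pm$, the integral is $O(N^2e^{-Da/2})$ by \eqref{eq_lines}. For $C$ large this proves $\abs f\le N^{-B}\abs Q$ outside $(-W_1,W_1)$. It also shows that $\abs{f-h_a}\lesssim N^{B+2}e^{-Da/4}$ outside two intervals of length $2N^{-2}$. Bernstein's inequality $\norm{(f-h_a)'}_\infty\le4\pi N\norm{f-h_a}_\infty$ extends this bound to all of $I$, and the lemma follows for $C$ large.\qed

\subsection{A counting lemma}
Fix $\gamma\in(0,1/100)$. In this subsection constants depend only on $\gamma$. Let $m+d\le N$, and set
\[
\eta=N^{-3-8/\gamma},\qquad\Lambda=N^4\eta^{-2}.
\]
To each nonzero real-valued even $p\in\T_d$ we attach the measure $\omega_p=p^2\nu+\Lambda\,d\xi$, the function $\KK_p=\KK_{m,\omega_p}$, and the counting measure $\sigma_p$ of the nodes of one fixed quadrature \eqref{eq_quad} for $\omega_p$. These objects do not depend on the record.

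For an arc $R=[c-\rho,c+\rho)$ with $\rho\le1/8$, let $R'$ and $R''$ be the open arcs with center $c$ and radii $(1+\gamma)\rho$ and $(1+2\gamma)\rho$. Let $n_p(R)$ be the number of zeros of $p$, with multiplicity, in the open complex disk with diameter $R''$. We call $R$ \emph{regular} if $c\in\{0,1/2\}$ or if $R'$ is disjoint from $-R'$ modulo $1$.

\begin{lemma}\label{lem_count}
Let $R$ be regular. Outside an event that is negligible uniformly in $R$, every nonzero real-valued even $p\in\T_d$ satisfying \eqref{eq_fit} also satisfies
\begin{equation}\label{eq_count}
\sigma_p(R)\le\frac{1+\gamma}2\,n_p(R)+2\sigma_p(R''\setminus R)+\Lambda\int_{R'}\KK_p\,d\xi+C\log N.
\end{equation}
\end{lemma}

The proof uses Warren's bound on sign patterns \cite{Warren}, in the form that allows zero signs \cite{PR}: if $l\ge v$, then $l$ real polynomials of degree at most $\Delta$ on $\mathbb R^v$ realize at most $(C\Delta l/v)^v$ patterns in $\{-,0,+\}^l$, with $C$ absolute.

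\begin{proof}
Put $\beta=1$ if $c\in\{0,1/2\}$, and $\beta=2$ otherwise. There are $O(N^3)$ possible values of
\[
k=\sigma_p(R),\qquad j=n_p(R),\qquad j'=\sigma_p(R''\setminus R),
\]
so we may fix them and consider only the corresponding $p$. Choose an integer $\ell=O(\log N)$ with $(1+\gamma)^{-\ell}\le\eta$. We may assume $k>\ell$, since otherwise \eqref{eq_count} is trivial.

We represent all points modulo $1$ with real part in $[c-1/2,c+1/2)$. Let $\mathcal H_i$ be the space of homogeneous polynomials of degree $i$ in $\cos\pi(\xi-c)$ and $\sin\pi(\xi-c)$. It has dimension $i+1$, and $\mathcal H_{2m}=\T_m$.

\textbf{Step 1: localized tapers}. Let $\mathcal H=\cos^\ell\pi(\xi-c)\cdot\mathcal H_{k-1-\ell}$ and
\[
E_p=\mathcal H\cdot\prod_{\tau\notin R}\sin\pi(\xi-\tau)\subset\T_m,
\]
where $\tau$ runs over the nodes outside $R$. Then $\dim E_p=k-\ell$. For $q\in E_p$, the function $q\tan^\ell\pi(\xi-c)$ also belongs to $\T_m$ and vanishes at those nodes. By \eqref{eq_quad}, its $\omega_p$-norm is at most $\tan^\ell(\pi\rho)\norm q_{\omega_p}$. Outside $R'$ we have $\abs{\tan\pi(\xi-c)}\ge(1+\gamma)\tan\pi\rho$. Therefore
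\begin{equation}\label{eq_loc}
\norm{q\mathbf 1_{I\setminus R'}}_{\omega_p}\le\eta\norm q_{\omega_p},\qquad q\in E_p.
\end{equation}

The map $q\mapsto(qp,q)$ embeds $(E_p,\norm\cdot_{\omega_p})$ isometrically in the space $L^2(\nu)\oplus L^2(\Lambda\,d\xi)$, which does not depend on $p$. Let $\Pi_p$ be the orthogonal projection onto its image. We regard $L^2(\nu)$, and with it the vector $g$ of \eqref{eq_g}, as lying in this direct sum. If \eqref{eq_fit} holds, then $\abs{u[qp]}\le N^2\norm q_2\le\eta\norm q_{\omega_p}$ for $q\in\T_m$, so
\begin{equation}\label{eq_small}
\norm{\Pi_pg}\le\eta.
\end{equation}
On the other hand, fix $p$ and an $\omega_p$-orthonormal basis $(q_i)$ of $E_p$. Since $q_ip\in\T_N$ and $\sum_i\abs{q_i}^2\le\KK_p$, \eqref{eq_loc} gives
\begin{equation}\label{eq_trace}
T_p:=\E\norm{\Pi_pg}^2=\sum_i\norm{q_ip}_\nu^2\ge k-\ell-\Lambda\int_{R'}\KK_p\,d\xi-1.
\end{equation}
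It remains to show that \eqref{eq_small} forces $T_p$ to be small.

\textbf{Step 2: a single filter}. For fixed $p$, $\norm{\Pi_pg}^2$ is a real quadratic form in the variables $g_i$, with trace $T_p$ and eigenvalues in $[0,1]$. If $\beta=2$, the eigenvalues are at most $\frac12+3\eta$. Indeed, a real linear combination $\varphi$ of the $\varphi_i$ has even modulus. If $\norm\varphi_\nu=1$, then $\norm{\varphi\mathbf 1_{R'}}_\nu^2\le\frac12$, and \eqref{eq_loc} gives $\norm{\Pi_p\varphi}\le2^{-1/2}+\eta$.

The eigenvalues below $1/N$ add up to at most $3$. So in both cases at least $\beta T_p-7$ eigenvalues are $\ge1/N$. Diagonalizing the form, we obtain
\begin{equation}\label{eq_ball}
\mathbb P\big(\norm{\Pi_pg}\le N^2\eta\big)\le(N^3\eta)^{\beta T_p-7}.
\end{equation}

\textbf{Step 3: the distant zeros}. A real-valued trigonometric polynomial is a constant multiple of $\prod\sin\pi(\xi-\zeta)$, where $\zeta$ runs over its complex zeros modulo $1$. We can thus factor
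\[
p=aF_1,\qquad\prod_{\tau\notin R}\sin\pi(\xi-\tau)=bF_2,
\]
where $a\in\mathcal H_j$ and $b\in\mathcal H_{j'}$ carry the zeros in the disk with diameter $R''$. Each $F_i$ is a product of at most $2N+1$ factors $\sin\pi(\xi-\zeta)/\sin\pi(c-\zeta)$ with $\abs{\zeta-c}\ge(1+2\gamma)\rho$. The zeros in the disk are symmetric under conjugation and $F_i(c)=1$, so $a$ and $b$ have real coefficients. If $\beta=1$, then $p$ is even about $c$, so $a$ has parity $(-1)^j$ about $c$. Hence $(a,b)$ lies in a fixed real vector space of dimension
\[
v\le\beta j/2+j'+2.
\]

On the complex disk $\abs{\xi-c}\le(1+\frac32\gamma)\rho$ we have $\abs{F_i'/F_i}\lesssim N/\rho$, and so $\abs{\log F_i}\lesssim N$. Expand $\log F_i$ in powers of $(\xi-c)/((1+\gamma)\rho)$. The coefficients are $O(N)$ times a geometrically decreasing sequence. We keep $O(\log N)$ of them and round their real and imaginary parts to multiples of $\eta/N$. This produces functions $\widetilde F_i$ with
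\[
\widetilde F_i=(1+O(\eta))F_i\quad\text{on }R',
\]
and the pair $(\widetilde F_1,\widetilde F_2)$ takes at most $\exp(C\log^2N)$ values as $p$ varies.

\textbf{Step 4: the nearby zeros}. Fix $(\widetilde F_1,\widetilde F_2)$ and consider the linear map
\[
X_{a,b}:f\mapsto\mathbf 1_{R'}\cdot\big(ab\widetilde F_1\widetilde F_2f,\ b\widetilde F_2f\big),\qquad f\in\mathcal H.
\]
If $q=bF_2f$, then $X_{a,b}f$ differs from $(qp,q)$ by $O(\eta)\norm q_{\omega_p}$, by \eqref{eq_loc} and Step 3. So $X=X_{a,b}$ is injective, and the projection $X(X^*X)^{-1}X^*$ onto its range is within $O(\eta)$ of $\Pi_p$ in operator norm.

The ranges of all the maps $X_{a,b}$ lie in one space of dimension $O(N)$, because $abf\in\mathcal H_{j+j'+k-1}$ and $bf\in\mathcal H_{j'+k-1}$. Fix an orthonormal basis of that space and a basis of $\mathcal H$. The entries of $X$ are polynomials of degree at most $2$ in $(a,b)\in\mathbb R^v$. The real and imaginary parts of the entries of the projection are then ratios of polynomials of degree $O(N)$, with positive denominator $\det X^*X$. Comparing them with all multiples of $\eta/N$ in $[-1,1]$ amounts to specifying the signs of $O(N^3/\eta)$ polynomials of degree $O(N)$. Two pairs $(a,b)$ with the same signs give projections within $O(\eta)$ of each other.

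By Warren's bound, the filters $p$ can therefore be divided into at most
\[
\exp(C\log^2N)\,(N^5/\eta)^v
\]
deterministic classes, in each of which the projections $\Pi_p$ differ by $O(\eta)$.

\textbf{Step 5: the union bound}. Call $p$ \emph{bad} if $\beta T_p\ge(1+\gamma)v+C'\log N$. Choose one bad representative from each class that contains a bad filter. If $\norm g_\nu\le N$ and some bad $p$ satisfies \eqref{eq_small}, then its representative $p'$ satisfies $\norm{\Pi_{p'}g}\le N^2\eta$. Our choice of $\eta$ gives $N^5/\eta=(N^3\eta)^{-1-\gamma}$. By \eqref{eq_ball}, the probability that some representative satisfies this bound is at most
\[
\exp(C\log^2N)\,(N^3\eta)^{C'\log N-7}\le\exp(-\log^2N),
\]
provided that $C'$ is large. So outside a negligible event, \eqref{eq_fit} implies
\[
T_p\le\tfrac{1+\gamma}2\,j+2j'+C\log N.
\]
Together with \eqref{eq_trace}, this is \eqref{eq_count}.
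\end{proof}

\subsection{Proof of Lemma \ref{lem_overfit}}
Let $\gamma$ and $\delta$ be small, with $1/\gamma$ and $1/(2\gamma\delta)$ integers, and put $y=\delta/\gamma$. In Step 1 we choose $\gamma$ in terms of $\varepsilon$, and $\delta$ comparable to $(\log N)/N$. We use the Poisson kernel
\[
P_y(\xi)=\frac{\sinh2\pi y}{\cosh2\pi y-\cos2\pi\xi}=\frac1\pi\,\partial_y\log\abs{\sin\pi(\xi+iy)}.
\]
It has integral $1$ over $I$, and is positive and harmonic as a function of $\xi+iy$ in the upper half-plane.

\textbf{Step 1: averaging the local counts}. Consider the regular arcs
\begin{align*}
&[c-\delta,c+\delta),&&c\in\gamma\delta\mathbb Z/\mathbb Z,\quad\operatorname{dist}(c,\{0,\tfrac12\})\ge2\delta,\\
&[c-\rho,c+\rho),&&c\in\{0,\tfrac12\},\quad\rho\in\gamma\delta\mathbb Z\cap[\delta,3\delta).
\end{align*}
They cover each point of $I$ exactly $2/\gamma$ times. Each grid point is an endpoint of at most two of them, so each point lies in at most $26$ of the sets $R''\setminus R$. There are $O(N)$ arcs, so outside a negligible event Lemma \ref{lem_count} holds for all of them. We work on that event and fix $p$ as in the statement. Let $\tau$ run over its $2m+1$ nodes, and $\zeta$ over its $2d'\le2d$ zeros modulo $1$. Set
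\[
\Sigma_1(\xi)=\sum_\tau P_y(\xi-\tau),\qquad\Sigma_2(\xi)=\sum_\zeta P_{y+\abs{\im\zeta}}(\xi-\re\zeta).
\]
Multiply \eqref{eq_count} by $\frac\gamma2P_y(\xi-c)$, where $c$ is the center of $R$, and sum over the arcs. All points involved in \eqref{eq_count} lie within $4\delta=4\gamma y$ of $c$. By Harnack's inequality, their Poisson kernels equal $P_y(\xi-c)$ up to a factor $1+O(\gamma)$. We obtain
\[
(1-O(\gamma))\,\Sigma_1\le(\tfrac12+O(\gamma))\,\Sigma_2+(1+O(\gamma))\,\Lambda P_y*\KK_p+\frac{C\log N}\delta.
\]
Here the constants in $O(\gamma)$ are absolute, and $C$ depends only on $\gamma$. Let $\alpha=\frac12+\frac\varepsilon8$. Choosing first $\gamma$ small and then $\delta$ a large multiple of $(\log N)/N$, we arrive at
\begin{equation}\label{eq_avg}
\Sigma_1-\alpha\Sigma_2\le2\Lambda P_y*\KK_p+\varepsilon N/4\qquad\text{on }I.
\end{equation}
From now on constants depend only on $\varepsilon$, and $1\le Ny\lesssim\log N$.

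\textbf{Step 2: the polynomial $Q$}. Let $\Phi(z)=c_0\prod_\tau\sin\pi(z-\tau)$ for $z\in\mathbb C$. By \eqref{eq_quad} there are $\beta_\tau>0$ such that the real-rooted polynomials
\[
Q_\tau(z)=\beta_\tau\,\frac{\Phi(z)}{\sin\pi(z-\tau)}
\]
form an $\omega_p$-orthonormal basis of $\T_m$. Choose $c_0>0$ so that $\max\beta_\tau=1$, and let $Q$ be a basis element with $\beta_\tau=1$. Then $\norm{Qp}_\nu\le1$. Since $\omega_p\ge\Lambda\,d\xi$, on the real line we have
\begin{equation}\label{eq_upper}
\abs\Phi^2\le\abs Q^2\le\KK_p\le(2m+1)/\Lambda\le1.
\end{equation}
In the other direction, \eqref{eq_sin} gives
\begin{equation}\label{eq_lower}
\KK_p(\xi)\le\sum_\tau\abs{Q_\tau(\xi+iy)}^2\le\frac{2m+1}{\sinh^2\pi y}\abs{\Phi(\xi+iy)}^2.
\end{equation}
As $\abs{Q(\xi_0+iy)}\ge\abs{\Phi(\xi_0+iy)}/\cosh\pi y$, it remains to prove that $\abs{\Phi(\xi_0+iy)}\ge N^{-C}$.

\textbf{Step 3: the maximum principle}. This step is a quantitative form of the domination principle of potential theory; see \cite{ST}. In the factorization of $p$, replace each zero $\zeta$ by $\re\zeta-i\abs{\im\zeta}$. The resulting polynomial $\widetilde p$ satisfies $\abs{\widetilde p}=\abs p$ on the real line. For $\im z>0$ define
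\[
U(z)=\pi(2m+1)\im z-\log\abs{\Phi(z)},\qquad V(z)=2\pi d'\im z-\log\frac{\abs{\widetilde p(z)}}2.
\]
In the variable $e^{2\pi iz}$, each has the form $-\log\abs F$, where $F$ is a polynomial without zeros in the open unit disk and bounded by $1$ on the circle. So $U$ and $V$ are nonnegative and harmonic in that disk. The maximum of $U-\alpha V$ over $\im z\ge y$ is therefore attained at a point $z_*=\xi_*+iy$. At that point the vertical derivative is nonpositive:
\[
2m+1-\Sigma_1(\xi_*)-\alpha\big(2d'-\Sigma_2(\xi_*)\big)\le0.
\]
Since $2m-2\alpha d'\ge3\varepsilon N/4$, \eqref{eq_avg} implies
\[
\Lambda(P_y*\KK_p)(\xi_*)\ge\varepsilon N/4.
\]
By \eqref{eq_upper}, $\Lambda\KK_p\le3N$. Also, $P_y$ has mass at most $\varepsilon/24$ outside an interval of length $O(y)$ about the origin. Hence there is $\xi_1$ with $\abs{\xi_1-\xi_*}\lesssim y$ and $\Lambda\KK_p(\xi_1)\ge\varepsilon N/8$. Recall that $\Lambda$ is a fixed power of $N$. So \eqref{eq_lower} gives $U(\xi_1+iy)\lesssim\log N$, and Harnack's inequality gives $U(z_*)\lesssim\log N$.

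Finally, $\abs{\widetilde p(\xi_0+iy)}\ge\abs{p(\xi_0)}\ge\frac12$ by \eqref{eq_sin}, so $V(\xi_0+iy)\lesssim\log N$. By the choice of $z_*$ and since $V\ge0$,
\[
U(\xi_0+iy)\le\alpha V(\xi_0+iy)+U(z_*)\lesssim\log N.
\]
Thus $\abs{\Phi(\xi_0+iy)}\ge N^{-C}$, as required.\qed

\end{document}
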